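\documentclass[wcp]{jmlr}

\renewcommand{\cite}{\citep}
\newcommand{\E}{\mathbb E}

\title[A Direct Proof of the PAC-Bayes-Bernstein Inequality]{A Direct Proof of the PAC-Bayes-Bernstein Inequality\\for Martingales and of its Bandit Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We give a short self-contained proof of the PAC-Bayes-Bernstein inequality of \citet{SCA+12}, with the original hypotheses and constants. The proof exhibits one nonnegative random variable and checks two facts about it: its mean is below $\delta$, and it exceeds $1$ whenever the inequality fails, at any time, for any posterior, and in either direction. The first fact comes from Taylor's series of the hyperbolic cosine and the second from $1+u\leq e^u$. No variational formula, stopping time, or separate treatment of the lower tail is needed. We also shorten the proofs of the accompanying bounds for multiarmed bandits and show that the constant $e-2$ in the inequality cannot be lowered.
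\end{abstract}

\section{Introduction}

The PAC-Bayes-Bernstein inequality \cite[Theorem 1]{SCA+12} bounds a weighted average of martingales in terms of their average variance. The martingales may depend on each other and the weights may be chosen after seeing the data, at the cost of a KL-divergence to a prior. The bound holds in all rounds at once, and both the prior and the scale parameter may change from round to round.

The original proof quotes two lemmas: an exponential moment bound that goes back to \citet{Fre75}, and the change of measure inequality of \citet{DV75}. The latter produces a log-partition function, which is controlled in each round by Markov's inequality. A union bound collects the rounds, the argument is repeated for the negated martingales, and another union bound joins the two tails. Together with its fixed-time version \cite{SLC+12}, this is the shortest earlier proof that we know.

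Later work keeps the change of measure step and adds machinery in exchange for more general results. \citet{Bal15} uses optional stopping. \citet{HG23} and \citet{CWR23} show that a mixture over the prior is a supermartingale and apply Ville's inequality to it; see also \citet{Bal26}. When the prior and the scale parameter are fixed, this saves a logarithmic term. When they change in every round, a union bound over rounds is still needed on top of it.

We treat rounds, posteriors, and tails in a single step. The observation is that the log-partition function is never needed. A violation of the inequality says that a certain function $u$ has positive mean under the posterior, and then $e^u$ has mean above $1$. In $e^u$ the density of the posterior cancels, and what remains is bounded by one term of a fixed series. It is therefore enough to bound the expectation of this series.

The devices that we use are known. The hyperbolic cosine supermartingale is taken from \citet[proof of Theorem 3.2]{Pin94}, and \citet{Bal15} averaged over two signs in a PAC-Bayesian argument, after changing measure. Our use of $1+u\leq e^u$ is the pointwise Fenchel-Young inequality that underlies change of measure inequalities, as in \citet{OH21} and \citet{CR23}. Adding up nonnegative statistics with summable weights is the method of mixtures \cite{Rob70}. Our contribution is their combination into a proof that has two steps and quotes no lemma.

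Section \ref{sec:main} states the results, Section \ref{sec:shorter} examines what is left to remove, and Section \ref{sec:dis} concludes. The appendix contains all the proofs.

\section{Main Results}
\label{sec:main}

We state the martingale inequality first. It is followed by the two bandit results of \citet{SCA+12}, one on the estimation of regret and one on the regret itself.

\subsection{PAC-Bayes-Bernstein Inequality for Martingales}

Let ${\cal H}$ be any measurable space of hypotheses and let ${\cal T}_0\subseteq{\cal T}_1\subseteq\cdots$ be a filtration (the history). For each $h\in{\cal H}$ let $X_1(h),X_2(h),\dots$ be an adapted sequence with $\E[X_t(h)|{\cal T}_{t-1}]=0$. Put
\[
M_t(h)=\sum_{\tau=1}^t X_\tau(h),\qquad
v_t(h)=\E[X_t(h)^2|{\cal T}_{t-1}],\qquad
V_t(h)=\sum_{\tau=1}^t v_\tau(h).
\]
As usual, $X_t$ and $v_t\geq0$ are taken to be jointly measurable in the history and in $h$. The symbol $\E_\rho$ denotes averaging over $h\sim\rho$ with the data held fixed, and we abbreviate $M_t(\rho)=\E_\rho[M_t]$ and $V_t(\rho)=\E_\rho[V_t]$. Recall that $KL(\rho\|\mu)=\E_\rho[\ln f]$ if $\rho$ has a density $f$ with respect to $\mu$, and that $KL(\rho\|\mu)=\infty$ otherwise. Throughout the paper $\delta\in(0,1)$ and
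\[
c=e-2=\sum_{k\geq2}\frac1{k!},\qquad L_t=2\ln(t+1)+\ln\frac2\delta .
\]

\begin{theorem}[PAC-Bayes-Bernstein Inequality]
\label{thm:main}
Let $C_1\leq C_2\leq\cdots$ be positive constants such that, almost surely, $|X_t(h)|\leq C_t$ for all $h$. For each $t$ fix a number $\lambda_t\in(0,1/C_t]$ and let $\mu_t$ be a distribution over ${\cal H}$ that is independent of ${\cal T}_t$. On an event of probability greater than $1-\delta$, every $t\geq1$ and every distribution $\rho$ over ${\cal H}$ satisfy
\begin{equation}
\label{eq:main}
\E_\rho\big[|M_t|\big]\leq\frac{KL(\rho\|\mu_t)+L_t}{\lambda_t}+c\,\lambda_tV_t(\rho).
\end{equation}
In particular, the same bound holds for $|M_t(\rho)|$.
\end{theorem}

The last sentence is Theorem 1 of \citet{SCA+12}. Our proof places the absolute value inside the average at no extra cost. (This form can also be derived from the classical one-sided bound, by making the sign a part of the hypothesis.)

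\subsection{Application to the Multiarmed Bandit Problem}

There are $K\geq2$ arms. In round $t$ the player draws an arm $A_t$ from a distribution $\pi_t$ determined by ${\cal T}_{t-1}$ and receives a reward $R_t\in[0,1]$, whose mean given ${\cal T}_{t-1}$ and $A_t$ is $R(A_t)$. Let $a^*$ maximize $R$. The importance weighted rewards and their averages are
\[
R_t^a=\frac{R_t\,\mathbf 1\{A_t=a\}}{\pi_t(a)},\qquad \hat R_t(a)=\frac1t\sum_{\tau=1}^tR_\tau^a .
\]
The regret of an arm is $\Delta(a)=R(a^*)-R(a)$ and its estimate is $\hat\Delta_t(a)=\hat R_t(a^*)-\hat R_t(a)$. Both extend to distributions over arms by averaging. Let $\ell_t=\ln K+L_t$.

\begin{theorem}
\label{thm:delta}
Let $\varepsilon_1\geq\varepsilon_2\geq\cdots$ be positive constants with $\pi_t(a)\geq\varepsilon_t$ for all $a$ and $t$. On an event of probability greater than $1-\delta$, in every round with
\begin{equation}
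\label{eq:cond}
\ell_t\leq2c\,t\,\varepsilon_t,
\end{equation}
every distribution $\rho$ over the arms satisfies
\begin{equation}
\label{eq:delta}
\big|\Delta(\rho)-\hat\Delta_t(\rho)\big|\leq2\sqrt{\frac{2c\,\ell_t}{t\,\varepsilon_t}} .
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:regret}
Set $\varepsilon_t=K^{-2/3}t^{-1/3}$, choose $\gamma_t\geq(t/K)^{1/3}\sqrt{\ln K}$, and let $\rho_t$ be the distribution with $\rho_t(a)\propto e^{\gamma_t\hat R_t(a)}$. Play uniformly in the first $K$ rounds and afterwards play
\[
\pi_{t+1}(a)=(1-K\varepsilon_{t+1})\rho_t(a)+\varepsilon_{t+1}.
\]
On an event of probability greater than $1-\delta$, for every $t\geq1$,
\begin{equation}
\label{eq:regret}
\Delta(\pi_{t+1})\leq\Big(\frac K{t+1}\Big)^{1/3}\Big(1+\sqrt{\ln K}+2\sqrt{2c\,\ell_t}\Big).
\end{equation}
Summation over rounds gives cumulative regret $\tilde O(K^{1/3}t^{2/3})$.
\end{theorem}

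{\bf Remarks:} Two details matter for obtaining exactly these constants. First, the centered increments $R_t^{a^*}-R_t^a-\Delta(a)$ can be as large as $1/\varepsilon_t+\Delta(a)$ in absolute value, so \eqref{eq:cond} does not quite give $\lambda_t\leq1/C_t$ for the optimal $\lambda_t$. We expand the exponential before centering, which avoids this difficulty and makes Theorem \ref{thm:delta} a plain Chernoff bound. Second, direct substitution gives $t^{-1/3}$ rather than $(t+1)^{-1/3}$ in two terms of \eqref{eq:regret}. The factor $1-K\varepsilon_{t+1}$ makes up the difference.

\section{Towards a Still Shorter Proof}
\label{sec:shorter}

Apart from $1+u\leq e^u$ and $e^{|y|}\leq2\cosh y$, the only analytic estimate in our proof of Theorem \ref{thm:main} is a bound on the exponential moment of one increment. One might hope to use the slack in $L_t$ to replace it by something cruder. This is not possible, because the theorem implies such a bound.

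\begin{proposition}
\label{prop:converse}
Fix $\delta\in(0,1)$ and suppose that the bound on $|M_t(\rho)|$ in Theorem \ref{thm:main} is valid with a constant $\kappa$ in place of $c$. Then $\E[e^X]\leq e^{\kappa\E[X^2]}$ for every random variable $X$ with $\E[X]=0$ and $|X|\leq1$. Consequently, $\kappa\geq e-2$.
\end{proposition}

Thus every proof of the theorem at full strength also establishes the one-step Bernstein estimate with its best constant. In our proof this constant appears as the sum of the Taylor weights $1/k!$ for $k\geq2$, so it needs no separate verification.

\section{Discussion}

We reduced the PAC-Bayes-Bernstein inequality to a bound on the mean of one series. The change of measure lemma, the second pass for the lower tail, and the two union bounds of the original proof are replaced by the single line \eqref{eq:chain} below. Markov's inequality is used once. In contrast to proofs through Ville's inequality, we never condition the mixture over ${\cal H}$ and never stop it, which is why changing priors cause no additional work.

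The simplification lies in the number of steps and prerequisites. The method is still that of exponential moments, as Proposition \ref{prop:converse} leads one to expect. For a fixed prior and a fixed scale parameter, removing the term $2\ln(t+1)$ still calls for a maximal inequality, as in \citet{CWR23}.

\appendix

\section{Proofs}

The proof of Theorem \ref{thm:main} is complete in Section \ref{app:main}. It does not use anything that follows it.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Define
\[
Z_t(h)=\cosh\big(\lambda_tM_t(h)\big)\,e^{-c\lambda_t^2V_t(h)},\qquad
S=\sum_{t\geq1}\frac{\delta}{(t+1)^2}\,\E_{\mu_t}[Z_t].
\]
Since $\mathbb P(S>1)\leq\E[S]$, the theorem follows from two claims.

\medskip\noindent
{\it The mean of $S$ is below $\delta$.} Every derivative of $\cosh$ is bounded in absolute value by $\cosh$ itself. So for real $m$ and $|x|\leq1$, Taylor's series gives
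\[
\cosh(m+x)\leq x\sinh m+(1+cx^2)\cosh m .
\]
Fix $t$ and $h$ and write $\lambda=\lambda_t$. For $\tau\leq t$ we may take $m=\lambda M_{\tau-1}$ and $x=\lambda X_\tau$. The linear term has conditional mean zero, and hence
\[
\E[\cosh(\lambda M_\tau)|{\cal T}_{\tau-1}]\leq(1+c\lambda^2v_\tau)\cosh(\lambda M_{\tau-1})\leq e^{c\lambda^2v_\tau}\cosh(\lambda M_{\tau-1}).
\]
As $V_\tau$ is known at time $\tau-1$, it follows that $\E[\cosh(\lambda M_\tau)e^{-c\lambda^2V_\tau}]$ is nonincreasing over $0\leq\tau\leq t$. It starts at $1$, so $\E[Z_t(h)]\leq1$. By the independence of $\mu_t$ and ${\cal T}_t$ we may exchange the order of integration, which gives $\E[S]\leq\delta\sum_{t\geq1}(t+1)^{-2}<\delta$.

\medskip\noindent
{\it If \eqref{eq:main} fails for some $t$ and $\rho$, then $S>1$.} In this case the right-hand side of \eqref{eq:main} is finite, so $\rho$ has a density $f$ with respect to $\mu_t$. The failure says exactly that
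\[
u=\lambda_t|M_t|-c\lambda_t^2V_t-L_t-\ln f
\]
has $\E_\rho[u]>0$. Therefore
\begin{equation}
\label{eq:chain}
1<\E_\rho[1+u]\leq\E_\rho[e^u]\leq\frac{\delta}{(t+1)^2}\,\E_\rho\Big[\frac{Z_t}{f}\Big]\leq S,
\end{equation}
where the third step uses $e^{|y|}\leq2\cosh y$ and $2e^{-L_t}=\delta/(t+1)^2$, and the last one uses $\E_\rho[Z_t/f]=\E_{\mu_t}[Z_t\mathbf 1\{f>0\}]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:delta}}

\begin{proof}
Fix an arm $a$, a sign $s=\pm1$, and a round $t$ that satisfies \eqref{eq:cond}. Put $\lambda=\sqrt{\varepsilon_t\ell_t/(2ct)}$, so that $\lambda\leq\varepsilon_t$. For $\tau\leq t$ the variable $Y_\tau=R_\tau^{a^*}-R_\tau^a$ satisfies
\[
|Y_\tau|\leq\frac1{\varepsilon_t},\qquad
\E[Y_\tau|{\cal T}_{\tau-1}]=\Delta(a),\qquad
\E[Y_\tau^2|{\cal T}_{\tau-1}]\leq\frac1{\pi_\tau(a^*)}+\frac1{\pi_\tau(a)}\leq\frac2{\varepsilon_t}.
\]
Taylor's series gives $e^x\leq1+x+cx^2$ for $|x|\leq1$, and $2c\lambda^2/\varepsilon_t=\ell_t/t$. Thus
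\[
\E[e^{s\lambda Y_\tau}|{\cal T}_{\tau-1}]\leq1+s\lambda\Delta(a)+\ell_t/t\leq e^{s\lambda\Delta(a)+\ell_t/t}.
\]
Successive conditioning shows that $W=s\lambda t(\hat\Delta_t(a)-\Delta(a))$ has $\E[e^W]\leq e^{\ell_t}$, so
\[
\mathbb P(W>2\ell_t)\leq e^{-\ell_t}=\frac{\delta}{2K(t+1)^2}.
\]
The sum of these probabilities over $a$, $s$, and $t$ is below $\delta$. Outside the corresponding events $|\hat\Delta_t(a)-\Delta(a)|\leq2\ell_t/(\lambda t)$ for every arm, and averaging over $\rho$ gives \eqref{eq:delta}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

\begin{proof}
We work on the event of Theorem \ref{thm:delta}, applied with the lower bounds $\min\{\varepsilon_t,1/K\}$. Note that $t\varepsilon_t=(t/K)^{2/3}$. If $\ell_t>2c(t/K)^{2/3}$, the right-hand side of \eqref{eq:regret} exceeds $4c(t/(t+1))^{1/3}>1$ and there is nothing to prove. Otherwise $t>K$, because $\ell_t>\ln16>2c$. Then $\varepsilon_t<1/K$ and \eqref{eq:delta} applies.

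The empirical regret is controlled by the standard entropy bound for exponential weights. By the definition of $\rho_t$,
\[
\gamma_t\hat\Delta_t(\rho_t)=\sum_a\rho_t(a)\ln\frac{\rho_t(a^*)}{\rho_t(a)}\leq\sum_a\rho_t(a)\ln\frac1{\rho_t(a)}\leq\ln K .
\]
Together with \eqref{eq:delta} this gives $\Delta(\rho_t)\leq(K/t)^{1/3}B$, where $B=\sqrt{\ln K}+2\sqrt{2c\,\ell_t}$.

The policy $\pi_{t+1}$ mixes $\rho_t$ with the uniform distribution, which has regret at most $1$ and receives weight $q=(K/(t+1))^{1/3}$. Since $1/(t+1)\leq q\leq1$, we have $0\leq1-q\leq t/(t+1)\leq(t/(t+1))^{1/3}$. Hence
\[
\Delta(\pi_{t+1})\leq q+(1-q)(K/t)^{1/3}B\leq q(1+B),
\]
which is \eqref{eq:regret}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}

\begin{proof}
Let $v=\E[X^2]$ and $r=\E[e^{X-\kappa v}]$. Take ${\cal H}=\{1,\dots,N\}$ with uniform priors, let all the $X_\tau(h)$ be independent copies of $X$, and set $\lambda_t=C_t=1$. Fix $t$ and choose $\rho(h)\propto e^{M_t(h)}$. By assumption, with probability greater than $1-\delta$,
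\[
L_t\geq M_t(\rho)-\kappa tv-KL(\rho\|\mu_t)=\ln\Big(\frac1N\sum_{h=1}^Ne^{M_t(h)-\kappa tv}\Big).
\]
As $N\to\infty$ the average converges in probability to $r^t$. Hence $r^t\leq2(t+1)^2/\delta$ for every $t$, which forces $r\leq1$.

For the last claim take $v\in(0,1]$, and let $X=1$ with probability $v/(1+v)$ and $X=-v$ otherwise. Then $\E[X]=0$, $\E[X^2]=v$, and
\[
e^{\kappa v}\geq\E[e^X]=\frac{ve+e^{-v}}{1+v}=1+(e-2)v+O(v^2).
\]
Letting $v\to0$ gives $\kappa\geq e-2$.
\end{proof}

{\small
\begin{thebibliography}{12}

\bibitem[Balsubramani(2015)]{Bal15}
A.~Balsubramani.
\newblock PAC-Bayes iterated logarithm bounds for martingale mixtures.
\newblock arXiv:1506.06573, 2015.

\bibitem[Balsubramani(2026)]{Bal26}
A.~Balsubramani.
\newblock Information on trajectories: martingales and random times.
\newblock arXiv:2608.20337, 2026.

\bibitem[Chu and Raginsky(2023)]{CR23}
Y.~Chu and M.~Raginsky.
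\newblock A unified framework for information-theoretic generalization bounds.
\newblock In \emph{NeurIPS}, 2023. arXiv:2305.11042.

\bibitem[Chugg et~al.(2023)Chugg, Wang, and Ramdas]{CWR23}
B.~Chugg, H.~Wang, and A.~Ramdas.
\newblock A unified recipe for deriving (time-uniform) PAC-Bayes bounds.
\newblock \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2302.03421.

\bibitem[Donsker and Varadhan(1975)]{DV75}
M.~D. Donsker and S.~R.~S. Varadhan.
\newblock Asymptotic evaluation of certain Markov process expectations for large time, I.
\newblock \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[Freedman(1975)]{Fre75}
D.~A. Freedman.
\newblock On tail probabilities for martingales.
\newblock \emph{The Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Haddouche and Guedj(2023)]{HG23}
M.~Haddouche and B.~Guedj.
\newblock PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales.
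\newblock \emph{Transactions on Machine Learning Research}, 2023. arXiv:2210.00928.

\bibitem[Ohnishi and Honorio(2021)]{OH21}
Y.~Ohnishi and J.~Honorio.
\newblock Novel change of measure inequalities with applications to PAC-Bayesian bounds and Monte Carlo estimation.
\newblock In \emph{AISTATS}, 2021. arXiv:2002.10678.

\bibitem[Pinelis(1994)]{Pin94}
I.~Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock \emph{The Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Robbins(1970)]{Rob70}
H.~Robbins.
\newblock Statistical methods related to the law of the iterated logarithm.
\newblock \emph{The Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Seldin et~al.(2012a)Seldin, Cesa-Bianchi, Auer, Laviolette, and Shawe-Taylor]{SCA+12}
Y.~Seldin, N.~Cesa-Bianchi, P.~Auer, F.~Laviolette, and J.~Shawe-Taylor.
\newblock PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits.
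\newblock \emph{JMLR Workshop and Conference Proceedings}, 26, 2012a. arXiv:1110.6755.

\bibitem[Seldin et~al.(2012b)Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, and Auer]{SLC+12}
Y.~Seldin, F.~Laviolette, N.~Cesa-Bianchi, J.~Shawe-Taylor, and P.~Auer.
\newblock PAC-Bayesian inequalities for martingales.
\newblock \emph{IEEE Transactions on Information Theory}, 58(12):7086--7093, 2012b.

\end{thebibliography}
}

\end{document}
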